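# An adaptive solver of optimal complexity in the uniform norm for elliptic Dirichlet problems on polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the equation $-\operatorname{div}(A\nabla u)=f$ with zero boundary values on a Lipschitz polyhedron in $\mathbb R^d$, $d\ge2$. The matrix $A$ is symmetric, uniformly elliptic and piecewise polynomial, and $f\in L_q$ with $q>d/2$. We construct an adaptive multilevel algorithm that approximates $u$ to any prescribed accuracy in the uniform norm. Up to constants and data oscillation, its output is as short as a best $n$-term approximation from the Lagrange basis functions of all levels. If the best $n$-term error and the oscillation decay like $n^{-\alpha}$, $\alpha>0$, then accuracy $\varepsilon$ costs $O(\varepsilon^{-1/\alpha})$ operations, with no logarithmic factor. Here local moments and oscillations of $f$ are assumed to be available at unit cost. The algorithm is not a Galerkin method. It rests on an exact reformulation of the boundary value problem as a banded fixed point system that is a strict contraction in $\ell_\infty$.

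**Key Words:** Uniform norm, adaptive solvers, best $n$-term approximation, instance optimality, elliptic equations.

**AMS Subject Classification:** 41A25, 41A46, 65N12, 65N50, 65Y20.

## 1 Introduction

Nonlinear approximation supplies the benchmark for adaptive methods. A solver is optimal if, seeing only the data of an equation, it converges as fast as the best $n$-term approximation of the solution, at a cost proportional to $n$. For the energy norm such solvers were found by Cohen, Dahmen and DeVore [4, 5] in the wavelet setting, and by Binev, Dahmen and DeVore [2] and Stevenson [19] for finite elements. Instance optimality in that norm was obtained in [9].

Much less is known for the *uniform norm*, in which small contributions from many levels can pile up at one point. The a posteriori bounds of [7, 10, 17] contain a logarithm of the smallest mesh size. For linear elements, even the Galerkin projection loses a logarithm [14]. To our knowledge, no adaptive method for elliptic problems with $d\ge2$ has been proved to attain the best $n$-term rates in $L_\infty$ at proportional cost. The nearest results we know concern the $L_2$ error on convex domains [8] and time stepping driven by a maximum norm estimator [11].

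For a *known* function, Dahmen and Petrushev [6] showed that the "Push-the-Error" algorithm overcomes the piling up and attains all rates of best $n$-term approximation in $L_\infty$. In [6, §5.3] they propose it as the coarsening step of an adaptive scheme. This presupposes an approximation of the unknown function with a guaranteed uniform error, obtained at optimal cost. Our goal is to produce one. There are three main steps.

(i) We enlarge the multilevel coefficients used in [6] by certain moments on cells and faces. The resulting sequence solves exactly a system $x=r+Mx$, where $M$ is banded and has norm at most $1/8$ on $\ell_\infty$ (Theorem 3.2).

(ii) We show that for solutions of the equation, up to data oscillation, unrestricted $n$-term approximation is no more efficient than local mesh refinement (Theorem 4.1).

(iii) We give a solver whose output has instance optimal length and whose cost is optimal for every algebraic rate, both up to data oscillation (Theorem 5.1 and Corollary 5.2).

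These results hold for homogeneous Dirichlet conditions, symmetric piecewise polynomial coefficients, and $f\in L_q$ with $q>d/2$. Reentrant corners and edges, and jumps of the coefficients across the initial mesh, are allowed. As is customary, arithmetic and local integration of the data are taken to be exact.

Several ingredients come from earlier work. Recovering a functional of the solution from an approximate dual solution goes back to Babuška and Miller [1]. Localized functions that are orthogonal in energy to another scale are central in [15, 18]. Our iteration with thresholding follows [5], and spending more iterations on coarser levels is the idea of cascadic multigrid [3]. We also use bubble functions as in [20], and the count of branching cells from the proof of [6, Theorem 4.2].

Section 2 fixes the setting. Section 3 derives the fixed point system, and Section 4 introduces the benchmarks. Section 5 describes the algorithm and states its properties. The longer proofs are in Section 6.

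We write $B(y,\rho)$ for the closed ball, $\mathbb P_k$ for the polynomials of degree at most $k$, and $\|\mu\|$ for the total variation of a measure. We also set $\mu(v):=\int v\,d\mu$. The constants $c,C>0$ depend only on the domain, the meshes, $A$, $q$ and the polynomial degree.

## 2 Preliminaries

### 2.1 The multiresolution setting

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz polyhedral domain. Let $\mathcal P_0,\mathcal P_1,\dots$ be conforming triangulations of $\overline\Omega$ by closed simplices, called *cells*. Each cell of $\mathcal P_j$ is the union of $2^d$ cells of $\mathcal P_{j+1}$, its children.

Put $h_j:=2^{-j}$. We assume that $\operatorname{diam}\Omega\le1$, and that each cell of level $j$ has diameter at most $h_j$ and contains a ball of radius $ch_j$. After a dilation, this holds for the usual uniform refinement rules.

A *face* is a $(d-1)$-dimensional side of a cell. It is *interior* if it is not contained in $\partial\Omega$. A *tree* is a finite set of cells that contains all ancestors of its members.

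Fix $p\ge1$. Let $V_j$ be the space of continuous piecewise polynomials of degree at most $p$ on $\mathcal P_j$ that vanish on $\partial\Omega$. Let $\{\phi_\theta\}_{\theta\in\Theta_j}$ be its Lagrange basis, and put $V_{-1}:=\{0\}$. For a cell $I$ we set
$$\mathcal E(v,I):=\inf_{\pi\in\mathbb P_p}\|v-\pi\|_{L_\infty(I)}.$$

### 2.2 The elliptic problem

Let $A$ be a symmetric, uniformly positive definite matrix field whose entries belong to $\mathbb P_{p_A}$ on each cell of $\mathcal P_0$. Put
$$\mathcal Lv:=-\operatorname{div}(A\nabla v),\qquad a(v,w):=\int_\Omega A\nabla v\cdot\nabla w .$$
Fix $d/2<q\le\infty$ and $\sigma:=2-d/q>0$. For $f\in L_q(\Omega)$, let $u\in H^1_0(\Omega)$ solve $\mathcal Lu=f$. The *oscillation* of $f$ on $I\in\mathcal P_j$ is
$$\operatorname{osc}(I):=h_j^{\sigma}\inf_{\pi\in\mathbb P_p}\|f-\pi\|_{L_q(I)}.$$
Clearly,
$$\operatorname{osc}(I')\le2^{-\sigma}\operatorname{osc}(I)\quad\text{if $I'$ is a child of $I$.}\tag{2.1}$$

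We use three classical estimates.

**(E1)** [12, Theorem 8.16]. Let $D\subset\Omega$ be open, of diameter at most $\rho$. If $v\in H^1(D)$ and $\mathcal Lv=g+\operatorname{div}G$ in $D$, then
$$\|v\|_{L_\infty(D)}\le\sup_{\partial D}|v|+C\big(\rho^\sigma\|g\|_{L_q(D)}+\rho\|G\|_{L_\infty(D)}\big).$$

**(E2)** [12, §§8.9–8.10]. There is $\gamma\in(0,1)$ with the following property. Let $y\in\overline\Omega$, $\rho\le1$, and let $D$ be the interior of $\Omega\cap B(y,2\rho)$. Suppose that $v\in H^1(D)$ vanishes on $\partial\Omega\cap B(y,2\rho)$ and that $\mathcal Lv=g+\operatorname{div}G$ in $D$. Then
$$\rho^\gamma[v]_{C^\gamma(\Omega\cap B(y,\rho))}\le C\big(\|v\|_{L_\infty(D)}+\rho^\sigma\|g\|_{L_q(D)}+\rho\|G\|_{L_\infty(D)}\big).$$

**(E3)** [16, Chapter 4]. Let $H$ be a hyperplane, $y\notin H$ and $\rho\le1$. Let $v\in H^1$ solve $\mathcal Lv=g+g_H\,dS|_H$ in $B(y,\rho)$. Assume that $A$ and $g$ are smooth up to $H$ from each side, that $g_H$ is smooth, and that all three are bounded by $C$ together with their derivatives up to a sufficiently high fixed order. Then $v$ is smooth up to $H$ from each side, and
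$$\rho^i|D^iv(y)|\le C\big(\sup|v-v(y)|+\rho\big),\qquad i=1,2,3.$$
The same holds if $v$ solves $\mathcal Lv=g$ in the part of the ball on the side of $y$ and vanishes on $H$.

By (E1) and (E2), $u$ is continuous on $\overline\Omega$ and $\|u\|_\infty\le C\|f\|_q$.

### 2.3 Measures and projectors

Put $p':=p+p_A$, and define $W_j$ like $V_j$ but with degree $p'+d+1$. Let $\mathcal M_j$ be the space of measures
$$\sum_I\pi_I\,dy|_I+\sum_F\pi_F\,dS|_F,\qquad \pi_I,\pi_F\in\mathbb P_{p'+p_A+d+1},$$
where $I$ and $F$ run over the cells and interior faces of level $j$. These spaces are nested. For $w\in W_j$, integration by parts on each cell gives $\mathcal Lw\in\mathcal M_j$ and
$$a(v,w)=(\mathcal Lw)(v)\quad(v\in H^1_0(\Omega)),\qquad \|\mathcal Lw\|\le Ch_j^{d-2}\sum_{I\in\mathcal P_j}\|w\|_{L_\infty(I)}.\tag{2.2}$$

Suppose that the densities of $\mu\in\mathcal M_j$ are bounded by $\eta h_j^{-2}$ on cells and by $\eta h_j^{-1}$ on faces. Then
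$$\mu=g+\operatorname{div}G,\qquad |g|\le C\eta h_j^{-2},\quad |G|\le C\eta h_j^{-1}.\tag{2.3}$$
To see this, take for each face $F$ a polynomial field on an adjacent cell whose normal component is prescribed on $F$ and zero on the other faces.

The *bubble* of a cell or interior face of level $j$ is the product of the hat functions of its vertices. Its product with an element of $\mathbb P_{p'}$ lies in $W_j$.

For $\theta\in\Theta_j$, choose a cell $I_\theta\in\mathcal P_j$ containing the node of $\phi_\theta$. Let $\mu_\theta$ be the measure on $I_\theta$, with density in $\mathbb P_p$, that reproduces the value at this node on $\mathbb P_p$. Then
$$Q_jv:=\sum_{\theta\in\Theta_j}\mu_\theta(v)\phi_\theta$$
is a projector onto $V_j$. We put $Q_{-1}:=0$. Let $v$ be continuous and vanish on $\partial\Omega$. At an interior node we have $|Q_jv-v|\le C\mathcal E(v,I_\theta)$, and at a boundary node the difference is zero. Comparison with the Lagrange interpolant gives
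$$\|v-Q_jv\|_{L_\infty(I)}\le C\max\{\mathcal E(v,J):J\in\mathcal P_j,\ J\cap I\ne\emptyset\},\qquad I\in\mathcal P_j.\tag{2.4}$$

On each cell and interior face of level $j$, take a basis of the admissible densities, transported from a reference simplex and normalized to total variation one. Adjoin the measures $\mu_\theta$ to these, and call the resulting family $\{\mu_\lambda\}_{\lambda\in\Lambda_j}$. Thus $\Theta_j\subset\Lambda_j$.

Each $\mu_\lambda$ satisfies $\|\mu_\lambda\|\le C$ and is supported in a cell $I_\lambda\in\mathcal P_j$, whose barycenter we call $y_\lambda$. Expansion in the basis elements gives, linearly in $\nu\in\mathcal M_j$,
$$\nu=\sum_{\lambda\in\Lambda_j}s_\lambda(\nu)\mu_\lambda,\qquad\sum_\lambda|s_\lambda(\nu)|\le C\|\nu\|,\tag{2.5}$$
where $s_\lambda(\nu)=0$ unless $I_\lambda$ meets $\operatorname{supp}\nu$.

For $\lambda\in\Lambda_j$ we define
$$\psi_\lambda(v):=\mu_\lambda(v-Q_{j-1}v),\qquad x_\lambda:=\psi_\lambda(u).$$
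The measure $\psi_\lambda\in\mathcal M_j$ is supported in $B(y_\lambda,4h_j)$, annihilates $V_{j-1}$, and has $\|\psi_\lambda\|\le C$. For $j\ge1$, (2.4) yields the local bound
$$|\psi_\lambda(v)|\le C\max\{\mathcal E(v,J):J\in\mathcal P_{j-1}\text{ meets the parent of }I_\lambda\}.\tag{2.6}$$
Moreover, $\|x\|_{\ell_\infty}\le C_0\|f\|_q$. Since $Q_ju-Q_{j-1}u=Q_j(u-Q_{j-1}u)$, we have
$$Q_ju=\sum_{i\le j}\sum_{\theta\in\Theta_i}x_\theta\phi_\theta\longrightarrow u\quad\text{uniformly.}\tag{2.7}$$
This is the decomposition (2.33) of [6]. The remaining entries of $x$ serve to close the system of equations.

### 2.4 Cost

Each of the following counts as one operation:

(a) an arithmetic operation or a comparison of real numbers;

(b) passing from a cell to its parent, a child, or a touching cell of the same level, and accessing its vertices or a number stored there;

(c) evaluating $\operatorname{osc}(I)$, or $\int_If\pi$ with $\pi\in\mathbb P_{p'+d+1}$.

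The algorithm accesses $f$ only through (c).

## 3 A banded contraction in $\ell_\infty$

The key fact is that each $\psi_\lambda$ is close, in total variation, to the image under $\mathcal L$ of a local finite element function.

**Lemma 3.1.** *There are constants $K\in\mathbb N$ and $C$ with the following property. For every integer $t\ge3$ and every $\lambda\in\Lambda_j$ there is $w\in W_{j+Kt}$ such that*

*(i) $w$ is supported in $B(y_\lambda,2^{t+2}h_j)$;*

*(ii) if $j\ge t$, then $w$ is orthogonal to $\mathbb P_{p'}$ on every cell and every face of level $j-t$;*

*(iii) $\|\psi_\lambda-\mathcal Lw\|\le C2^{-\gamma t}$.*

The proof is given in Section 6.

**Theorem 3.2.** *There are integers $t,m$, a matrix $M$, and functions $w_\lambda$, all independent of $f$, such that*
$$x=r+Mx,\qquad r_\lambda:=\int_\Omega fw_\lambda.\tag{3.1}$$
*For $\lambda\in\Lambda_j$ the following hold.*

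*(a) $\sum_{\lambda'}|M_{\lambda\lambda'}|\le1/8$.*

*(b) If $\lambda'\in\Lambda_{j'}$ and $M_{\lambda\lambda'}\neq0$, then $|j-j'|\le m$ and $\operatorname{dist}(I_\lambda,I_{\lambda'})\le2^mh_j$.*

*(c) If $j\ge t$, then*
$$|r_\lambda|\le C_1\max\{\operatorname{osc}(I):I\in\mathcal P_{j-t},\ \operatorname{dist}(I,I_\lambda)\le2^mh_j\}.\tag{3.2}$$

*(d) The row $\lambda$ of $M$ and the number $r_\lambda$ can be computed in $C$ operations.*

In particular, $x$ is the only bounded solution of (3.1), and each row and column of $M$ has a bounded number of nonzero entries.

**Proof:** Let $w\in W_{j+Kt}$ satisfy (i) and (ii) of Lemma 3.1. Put
$$\nu:=\psi_\lambda-\mathcal Lw,\qquad j_0:=\max\{j-t,-1\},\qquad j_1:=j+Kt.$$
Then $\nu\in\mathcal M_{j_1}$. For $v\in V_{j_0}$ the densities of $\mathcal Lv$ have degree at most $p'$, so (ii) gives $(\mathcal Lw)(v)=(\mathcal Lv)(w)=0$. Hence $\nu$ annihilates $V_{j_0}$.

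By (2.2), $x_\lambda=\int fw+\nu(u)$. Split $u=(u-Q_{j_1-1}u)+Q_{j_1-1}u$, and use (2.5), (2.7) and $\nu(Q_{j_0}u)=0$. This gives
$$x_\lambda=\int fw+\sum_{\lambda'\in\Lambda_{j_1}}s_{\lambda'}(\nu)\,x_{\lambda'}+\sum_{j_0<i<j_1}\ \sum_{\theta\in\Theta_i}\nu(\phi_\theta)\,x_\theta.\tag{3.3}$$
Since $\sum_{\theta\in\Theta_i}|\phi_\theta|\le C$, the absolute values of the coefficients in (3.3) sum to at most $C(K+1)t\|\nu\|$. For the function from Lemma 3.1 this is at most $Ct2^{-\gamma t}$. We fix $t$ so large that this bound is at most $1/8$. From now on the constants in this proof may depend on $t$.

The functions satisfying (i) and (ii) form a space of bounded dimension, and the coefficients in (3.3) are affine in $w$. Minimizing the sum of their absolute values is therefore a linear program of bounded size, which can be solved in $C$ operations. Let $w_\lambda$ be a minimizer, and read off the row $\lambda$ of $M$ from (3.3). This proves (3.1), (a) and (d). Property (b) follows from (i) for a suitable $m\ge t+2$.

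By (a) and (2.5), the minimizer has $\|\nu\|\le C$, so $\|\mathcal Lw_\lambda\|\le C$. The Friedrichs and inverse inequalities give
$$ch_j^{d-2}\|w_\lambda\|_\infty^2\le a(w_\lambda,w_\lambda)\le\|\mathcal Lw_\lambda\|\,\|w_\lambda\|_\infty .$$
Thus $\|w_\lambda\|_\infty\le Ch_j^{2-d}$. By (ii), we may subtract an element of $\mathbb P_p$ from $f$ on each cell of level $j-t$ without changing $r_\lambda$. Hölder's inequality then yields (c). $\square$

As a consequence, coefficients that are small throughout a region cannot pile up there.

**Lemma 3.3.** *There is $\beta\in(0,\sigma]$ with the following property. Let $y\in\overline\Omega$, $j\ge0$ and $\eta>0$. Suppose that $\operatorname{osc}(I)\le\eta$ and $|x_\lambda|\le\eta$ whenever $I$, respectively $I_\lambda$, has level greater than $j$ and meets $B(y,h_j)$. Then*
$$|x_\lambda|\le C2^{-\beta k}\eta\qquad\text{for }\lambda\in\Lambda_{j+k},\ k\ge1,\ \operatorname{dist}(y,I_\lambda)\le h_{j+k}.$$

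**Proof:** For bounded $k$ this follows from the hypothesis, so let $k$ be large. With $i:=\lfloor k/(2m)\rfloor$ we have
$$x=\sum_{s<i}M^sr+M^ix.$$
Consider an index $\lambda'$ reached from $\lambda$ in at most $i$ steps along nonzero entries of $M$. It has level at least $j+k/2$. Both $I_{\lambda'}$ and the cells in (3.2) for $\lambda'$ lie within distance $Ck2^{-k/2}h_j<h_j$ of $y$. Hence $|x_{\lambda'}|\le\eta$, and (2.1) gives $|r_{\lambda'}|\le C2^{-\sigma k/2}\eta$. It follows that
$$|x_\lambda|\le C2^{-\sigma k/2}\eta+8^{-i}\eta.\qquad\square$$

## 4 Best $n$-term approximation of solutions

Let $\Sigma_n$ be the set of linear combinations of at most $n$ functions $\phi_\theta$, taken from arbitrary levels. We measure the complexity of the solution and of the data by
$$N_u(\eta):=\min\{n:\|u-v\|_\infty\le\eta\text{ for some }v\in\Sigma_n\},\qquad N_f(\eta):=\#\{I:\operatorname{osc}(I)>\eta\}.$$
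Thus $N_u(\eta)=O(\eta^{-1/\alpha})$ means that the best $n$-term error in $L_\infty$ is $O(n^{-\alpha})$. This is the benchmark of [6], with the boundary condition built in.

In finite element theory one compares instead with locally refined meshes. Put
$$E(I):=\max\{\mathcal E(u,I),\operatorname{osc}(I)\},\qquad\mathcal N(\eta):=1+\#\{I:E(I)>\eta\}.$$
The quantity $E$ does not increase from a cell to its children. Consequently, every partition of $\Omega$ into cells with $E(I)\le\eta$ has at least $\mathcal N(\eta)$ members. No conformity of the partition, and no continuity of the approximation, is required here.

A general function can have a short expansion with a long chain of ancestors, so that local refinement is far less efficient than $n$-term approximation. For solutions, this can happen only if the data are equally costly.

**Theorem 4.1.** *For every $\eta>0$,*
$$\mathcal N(C\eta)\le C\big(1+N_u(\eta)+N_f(\eta)\big).$$

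The proof is given in Section 6.

## 5 The adaptive solver

### 5.1 Description of the algorithm

We normalize $\|f\|_q\le1$ and write $T\xi:=r+M\xi$. For a target accuracy $0<\varepsilon\le1$ we set $\delta:=\varepsilon/C_*$, where $C_*\ge1$ is the constant in (6.1) below.

**SOLVE** $[f,\varepsilon]\to u_\varepsilon$

**Step 1.** [*Iterate and threshold*] Set $\tilde x:=0$ and $\eta:=2^L\delta$, where $L\ge0$ is the least integer with $2^L\delta\ge C_0$. While $\eta>\delta$, repeat the following.

1. Find all cells with $\operatorname{osc}(I)>\eta/(16C_1)$ by descending from $\mathcal P_0$. By (2.1), they form a tree.
2. Put $\tilde r_\lambda:=r_\lambda$ if $\lambda$ has level less than $t$, or if one of these cells occurs in (3.2). Otherwise put $\tilde r_\lambda:=0$.
3. Compute $\tilde r+M\tilde x$ and set its entries of modulus at most $\eta/4$ to zero. Call the result $\tilde x$, and halve $\eta$.

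**Step 2.** [*Grow the tree*] Let $\mathcal T$ be the smallest tree containing all cells with $\operatorname{osc}(I)>\delta$ and all $I_\lambda$ with $\tilde x_\lambda\ne0$. For $I\in\mathcal T$, let $\operatorname{ht}(I)\ge1$ be the number of levels occupied by $I$ and its descendants in $\mathcal T$.

Call $\theta\in\Theta_j$ *active* if some cell of $\mathcal T\cap\mathcal P_j$ is within distance $h_j$ of $\operatorname{supp}\phi_\theta$. Let $H_\theta$ be the largest height of such a cell.

**Step 3.** [*Polish*] For each active $\theta$, compute the single entry
$$\hat x_\theta:=(T^i\tilde x)_\theta,\qquad i:=\lceil\log_2H_\theta\rceil,$$
by recursion along the rows of $M$. Return
$$u_\varepsilon:=\sum_{\theta\text{ active}}\hat x_\theta\phi_\theta .$$

After Step 1 each coefficient is accurate to within $\delta$. Summed over the levels, these errors could cost a logarithmic factor. Step 3 makes them summable along every branch. It is affordable because cells of large height turn out to be rare.

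### 5.2 Error analysis and complexity

**Theorem 5.1.** *In the setting and cost model of Section 2, there is a constant $\kappa$ such that the following hold for all $\|f\|_q\le1$ and $0<\varepsilon\le1$.*

*(a) $\|u-u_\varepsilon\|_\infty\le\varepsilon$.*

*(b) $u_\varepsilon$ has at most $C\mathcal N(c\varepsilon)$ terms.*

*(c) The number of operations is at most*
$$C\sum_{0\le k\le\log_2(1/\varepsilon)}(k+1)^\kappa\,\mathcal N(c2^k\varepsilon).$$

The proof is given in Section 6. Together with Theorem 4.1, it yields the main result.

**Corollary 5.2.** *Under the same assumptions, $u_\varepsilon$ has at most*
$$C\big(1+N_u(c\varepsilon)+N_f(c\varepsilon)\big)$$
*terms. Suppose in addition that, for some $\alpha>0$ and $B\ge1$,*
$$N_u(\eta)+N_f(\eta)\le B\eta^{-1/\alpha},\qquad0<\eta\le1.$$
*Then SOLVE uses at most $C_\alpha B\varepsilon^{-1/\alpha}$ operations. The same conclusion holds if $\mathcal N(\eta)\le B\eta^{-1/\alpha}$ for $0<\eta\le1$. The algorithm uses neither $\alpha$ nor $B$.*

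**Proof:** Insert Theorem 4.1 into Theorem 5.1, and use $\sum_k(k+1)^\kappa2^{-k/\alpha}<\infty$. $\square$

### 5.3 An example and further remarks

**Example 5.3.** Let $\Omega$ be a Lipschitz polygon, $\mathcal L=-\Delta$, $p=1$, $1<q<4/3$ and $\|f\|_q\le1$. Then $\|u\|_{W^2_q}\le C$ by [13, §4.4]. Since $\mathcal E(u,I)\le Ch_j^\sigma|u|_{W^2_q(I)}$, we have
$$\sum_{I\in\mathcal P_j}E(I)^q\le C4^{-j(q-1)}.$$
Hence, for $\eta\le1$,
$$\mathcal N(\eta)\le1+C\sum_j\min\{4^j,\eta^{-q}4^{-j(q-1)}\}\le C/\eta .$$
So $O(n)$ operations produce a continuous piecewise linear function with uniform error at most $1/n$. By comparison, the error bound for the linear Galerkin method on quasi-uniform meshes is $n^{-1}\log n$, and this is sharp for $u\in W^2_\infty$ [14].

**Coarsening.** If $N_f$ is much larger than $N_u$, the output may be longer than $u$ alone requires. It is then a finite expansion with a guaranteed uniform error, which is the input needed for the coarsening procedure of [6, §5.3].

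**Limitations.** The parameters $t,K,m,C_0,C_1,C_*$ must be fixed for the given operator and domain. They depend on the exponent $\gamma$ in (E2), and our estimates for them are far too crude for practical use. We make no claim about the standard Galerkin loop with a maximum norm estimator.

## 6 Proofs of the main results

**Proof of Theorem 5.1:** We first show that, before and after each pass of Step 1,
$$\|x-\tilde x\|_{\ell_\infty}\le\eta,\qquad\text{and}\qquad|x_\lambda|>\eta/8\ \text{ whenever }\tilde x_\lambda\ne0.$$
This is true at the start. By (3.2), $\|r-\tilde r\|_{\ell_\infty}\le\eta/16$, so $\tilde r+M\tilde x$ differs from $x$ by at most $3\eta/16$. After thresholding the error is at most $7\eta/16<\eta/2$, and each surviving index has $|x_\lambda|>\eta/16$. This is the assertion for $\eta/2$. At the end of Step 1 it holds with $\eta=\delta$.

*The error.* By Theorem 3.2(a),
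$$|x_\theta-\hat x_\theta|\le H_\theta^{-3}\delta\quad\text{for active }\theta.$$
If $\theta$ is not active, then $I_\theta\notin\mathcal T$, so $|x_\theta|\le\delta$.

Fix $y\in\overline\Omega$. Let $j^*$ be the least $j$ such that no cell of $\mathcal T\cap\mathcal P_j$ meets $B(y,h_j)$. As $\mathcal T$ is a tree, none of its cells of level at least $j^*$ meets $B(y,h_{j^*})$. On each level $j$, only a bounded number of $\theta$ have $\phi_\theta(y)\ne0$. We consider these indices.

Let $j<j^*$. Some cell of $\mathcal T$ of level $j^*-1$ meets $B(y,h_{j^*-1})$. The cell of level $j$ that contains it meets $B(y,h_j)$ and has height at least $j^*-j$. Hence $\theta$ is active, and $H_\theta\ge j^*-j$.

Let $j=j^*+k$ with $k\ge2$. If $\theta$ were active, a cell of $\mathcal T\cap\mathcal P_j$ would be within distance $3h_j<h_{j^*}$ of $y$, which is impossible. Lemma 3.3 applies at level $j^*$ with $\eta=\delta$, and gives $|x_\theta|\le C2^{-\beta k}\delta$.

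The two remaining levels contribute at most $C\delta$. By (2.7),
$$|u(y)-u_\varepsilon(y)|\le C\delta\Big(1+\sum_{k\ge1}k^{-3}+\sum_{k\ge2}2^{-\beta k}\Big)\le C_*\delta.\tag{6.1}$$
This proves (a).

*The number of terms.* By (2.6),
$$\#\{\lambda:|x_\lambda|>\eta\}\le C\mathcal N(c\eta).\tag{6.2}$$
Suppose that $\tilde x_\lambda\ne0$ and $\lambda$ has level $j\ge1$. By (2.6), the parent of $I_\lambda$ meets a cell $J\in\mathcal P_{j-1}$ with $E(J)>c\delta$. Each further ancestor of $I_\lambda$ meets the ancestor of $J$ on the same level, and that cell also has $E>c\delta$. The cells with $\operatorname{osc}(I)>\delta$ already form a tree. Therefore
$$\#\mathcal T\le C\mathcal N(c\delta).\tag{6.3}$$
Each cell of $\mathcal T$ makes a bounded number of indices active, so (b) follows.

*The cost.* By (6.2) and Theorem 3.2, the pass of Step 1 with tolerance $\eta$ costs at most $C\mathcal N(c\eta)$. By (6.3), Step 2 costs at most $C\mathcal N(c\delta)$. Both are covered by the bound in (c).

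For Step 3 we claim that, for $k\ge1$,
$$\#\{I\in\mathcal T:\operatorname{ht}(I)>k\}\le C\,\#\{J:E(J)>c2^{\beta k}\delta\}.\tag{6.4}$$
Let $I\in\mathcal T\cap\mathcal P_j$ have height greater than $k$. It contains a leaf $I'$ of $\mathcal T$ of level at least $j+k$. There are two cases.

*Case 1:* $\operatorname{osc}(I')>\delta$. Then $E(I)>2^{\sigma k}\delta$ by (2.1).

*Case 2:* $I'=I_\lambda$ with $|x_\lambda|>\delta/8$. Choose $y\in I'$, and let $\eta$ be the largest value of $E(J)$ over the cells $J\in\mathcal P_j$ that meet $B(y,2h_j)$. By (2.6) and the monotonicity of $E$, the hypothesis of Lemma 3.3 holds with $C\eta$ in place of $\eta$. Hence $\delta/8<C2^{-\beta k}\eta$.

In both cases $I$ is within distance $2h_j$ of a cell $J\in\mathcal P_j$ with $E(J)>c2^{\beta k}\delta$. This proves (6.4).

Choose $\kappa\ge1$ so that each row of $M$ has at most $2^\kappa$ nonzero entries. The recursion for $\hat x_\theta$ then costs at most $CH_\theta^\kappa$. So Step 3 costs at most
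$$C\sum_{I\in\mathcal T}\operatorname{ht}(I)^\kappa\le C\sum_{k\ge0}(k+1)^\kappa\,\#\{I\in\mathcal T:\operatorname{ht}(I)>k\}.$$
Insert (6.3) and (6.4). Since $E(J)\le C$, only those $k$ with $2^{\beta k}\delta\le C$ contribute. Grouping the terms according to $\lfloor\beta k\rfloor$ gives (c). $\square$

**Proof of Lemma 3.1:** The constants in this proof are independent of $t$. We rescale so that $h_j=1$ and $y_\lambda=0$. Measures are pushed forward and test functions are multiplied by $h_j^{d-2}$, which preserves the quantity in (iii).

Write $\psi:=\psi_\lambda$, $R:=2^t$ and $B_\rho:=B(0,\rho)$. Let $D$ be the interior of $\Omega\cap B_{4R}$. Let $z\in H^1_0(D)$ solve $\mathcal Lz=\psi$, and extend $z$ by zero. We shall cut $z$ off, interpolate it, and correct its moments.

*Step 1: smoothness of $z$.* By (2.3), $\psi=g+\operatorname{div}G$ with $|g|,|G|\le C$. Hence (E1) gives $\|z\|_\infty\le CR^2$. By (E2), on unit balls centered in $\overline\Omega\cap B_{3R}$,
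$$[z]_{C^\gamma}\le CR^2.\tag{6.5}$$

Let $\Gamma$ be the union of the $(d-2)$-dimensional sides of the cells of $\mathcal P_j$, and put $\rho(y):=\operatorname{dist}(y,\Gamma)\le1$. Let $y\in B_{3R}$ be interior to a cell of $\mathcal P_j$. By shape regularity, $B(y,c\rho(y))$ meets at most one face of this cell. If that face is interior, the ball is contained in the two adjacent cells. Thus (E3) applies, and with (6.5) it gives
$$|D^iz(y)|\le CR^2\rho(y)^{\gamma-i},\qquad i=1,2,3.\tag{6.6}$$

*Step 2: the cutoff.* Let $0\le\chi\le1$ be smooth, equal to $1$ on $B_R$, and supported in $B_{2R}$, with $|D^i\chi|\le CR^{-i}$ for $i\le3$. Put $\tilde z:=\chi z$. This function also satisfies (6.5) and (6.6). If $j<t$, then $\Omega\subset B_R$ and $\mathcal L\tilde z=\psi$.

Suppose that $j\ge t$. Let $\zeta\in H^1_0(D)$ solve
$$\mathcal L\zeta=R^{-2}\operatorname{sign}z-R^{-1}\operatorname{div}\big(\nabla z/|\nabla z|\big),$$
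where $0/0:=0$. By (E1), $\|\zeta\|_\infty\le C$. By (E2) with radius $R$, the values of $\zeta$ on $\overline\Omega\cap B_4$ differ by at most $CR^{-\gamma}$. Hence (2.6) gives
$$R^{-2}\|z\|_1+R^{-1}\|\nabla z\|_1=a(\zeta,z)=\psi(\zeta)\le CR^{-\gamma}.\tag{6.7}$$
Cells of level $j-t$ have size comparable to $R$. So the trace inequality yields
$$R^{-1}\int_F|z|\,dS\le CR^{-\gamma}\quad\text{for every face $F$ of level }j-t.\tag{6.8}$$

Since $\chi\psi=\psi$, we have
$$\mathcal L\tilde z-\psi=-2A\nabla\chi\cdot\nabla z+z\,\mathcal L\chi.\tag{6.9}$$
In the rescaled variables $|\nabla A|\le C2^{-j}\le C/R$ on each initial cell. Thus $\mathcal L\chi$ has a volume density bounded by $CR^{-2}$. Its singular part has density at most $CR^{-1}$ and is carried by a bounded number of faces of level $j-t$. By (6.7) and (6.8),
$$\|\mathcal L\tilde z-\psi\|\le CR^{-\gamma}.\tag{6.10}$$

*Step 3: interpolation.* Fix an integer $K$ with $K\gamma\ge d+2+\gamma$, and put $h:=R^{-K}$. Let $w^0\in W_{j+Kt}$ be the Lagrange interpolant of $\tilde z$, and let $e:=\tilde z-w^0$.

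The measure $\mathcal Le$ does not charge $\Gamma$; for $j\ge t$ this follows from (6.9). Away from $\Gamma$ it is given by cellwise differentiation and flux jumps. Therefore
$$\|\mathcal Le\|\le C\sum_{S\in\mathcal P_{j+Kt}}\Big(\int_S\big(|D^2e|+|\nabla e|\big)+\int_{\partial S}|\nabla e|\,dS\Big),\tag{6.11}$$
and only cells $S\subset B_{3R}$ contribute.

First let $\operatorname{dist}(S,\Gamma)>h$. The interpolation reproduces quadratic polynomials, so by (6.6) the term for $S$ is at most $ChR^2\int_S\rho^{\gamma-3}$. Since $\Gamma$ has codimension two, these terms sum to at most
$$ChR^{d+2}\int_h^1s^{\gamma-3}\,s\,ds\le CR^{d+2}h^\gamma.$$

There are at most $CR^dh^{2-d}$ other cells. On them we estimate $\tilde z$ and $w^0$ separately. By (6.6), the contribution of $\tilde z$ is at most
$$CR^2\Big(\int_S\rho^{\gamma-2}+\int_{\partial S}\rho^{\gamma-1}\,dS\Big)\le CR^2h^{d-2+\gamma}.$$
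By (6.5), the values of $w^0$ on $S$ differ by at most $CR^2h^\gamma$. Inverse inequalities then give the same bound for $w^0$.

Altogether, using (6.5) once more for the second estimate,
$$\|\mathcal Le\|\le CR^{d+2}h^\gamma\le CR^{-\gamma},\qquad\|e\|_\infty\le CR^2h^\gamma\le CR^{-d-\gamma}.\tag{6.12}$$
If $j<t$, we take $w:=w^0$, and the proof is complete.

*Step 4: the moments.* Let $j\ge t$. By (6.7), (6.8) and (6.12), the mean of $|w^0|$ over each cell and each face of level $j-t$ is at most $CR^{2-d-\gamma}$.

On each interior face of that level, choose the multiple of its bubble by an element of $\mathbb P_{p'}$ that has the same moments of degree at most $p'$ as $w^0$. The polynomial is taken constant in the normal direction. These functions vanish on all other faces. Then match the cell moments by adding polynomial multiples of the cell bubbles.

The sum $w^1\in W_{j-t}$ of these functions is supported on a bounded number of cells, all contained in $B_{4R}$. Equivalence of norms on polynomials gives $\|w^1\|_\infty\le CR^{2-d-\gamma}$. Hence $\|\mathcal Lw^1\|\le CR^{-\gamma}$ by (2.2).

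The function $w:=w^0-w^1$ satisfies (i) and (ii). It satisfies (iii) by (6.10) and (6.12). $\square$

**Proof of Theorem 4.1:** Let $n:=N_u(\eta)$, and choose $v^*\in\Sigma_n$ with $\|u-v^*\|_\infty\le\eta$. For each $\phi_\theta$ occurring in $v^*$, *mark* the cells of its level that make up its support. Call a cell *branching* if at least two of its children contain marked cells. There are at most $Cn$ marked cells, and hence at most $Cn$ branching cells.

Fix $k_0$ so that every cell and every face of level $j$ contains at least three cells, respectively faces, of level $j+k_0$. Let $k\ge k_0$ be a constant to be chosen below.

Call $J\in\mathcal P_j$ *thin* if it contains no marked or branching cell of the levels $j,\dots,j+k-1$. At most $Ckn$ cells are not thin. All marked cells inside a thin cell $J$ lie in a single descendant $J^\circ$ of level $j+k$.

Let $I\in\mathcal P_j$ have barycenter $y$, and let $\mathcal J$ be the set of cells of $\mathcal P_j$ that meet $B(y,2h_j)$. For all but $C(kn+N_f(\eta))$ cells $I$, every $J\in\mathcal J$ is thin and has $\operatorname{osc}(J)\le\eta$. It suffices to show that $\mathcal E(u,I)\le C\eta$ in this case.

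Let $v\in V_j$ be the sum of the terms of $v^*$ of level at most $j$, and put $e:=u-v$. On each $J\in\mathcal J$ the remaining terms vanish outside $J^\circ$. Hence
$$|e|\le\eta\quad\text{on }\overline{J\setminus J^\circ}.\tag{6.13}$$
Write $\mathcal Le=\tilde f+\mu$, where $\tilde f$ is $f$ minus its cellwise best $L_q$ approximation from $\mathbb P_p$ on $\mathcal P_j$. Then $h_j^\sigma\|\tilde f\|_{L_q(J)}\le\eta$ for $J\in\mathcal J$. Also $\mu\in\mathcal M_j$, with densities $\pi_J,\pi_F\in\mathbb P_{p'}$. We bound these densities by testing away from the cells $J^\circ$.

For $J\in\mathcal J$, choose a descendant $S$ of level $j+k_0$ that does not contain $J^\circ$. Let $w$ be $\pi_J$ times the bubble of $S$. Equivalence of norms, (2.2) and (6.13) give
$$ch_j^d\|\pi_J\|^2_{L_\infty(J)}\le\mu(w)=(\mathcal Lw)(e)-\int\tilde fw\le C\eta h_j^{d-2}\|\pi_J\|_{L_\infty(J)}.$$
Thus $|\pi_J|\le C\eta h_j^{-2}$ on $J$.

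Next let $F=J_1\cap J_2$ be an interior face with $J_1,J_2\in\mathcal J$. It contains a face of level $j+k_0$ whose two adjacent cells contain neither $J_1^\circ$ nor $J_2^\circ$. Test with the bubble of that face times $\pi_F$, extended constantly in the normal direction. The same computation, together with the bound just obtained, gives $|\pi_F|\le C\eta h_j^{-1}$ on $F$. Hence $\mu$ has the form (2.3) in $\Omega\cap B(y,2h_j)$.

The diameters of the cells $J^\circ$, $J\in\mathcal J$, sum to at most $C2^{-k}h_j$. Choose $k$ so that this is less than $h_j$. Then some sphere $\partial B(y,\rho)$ with $h_j<\rho<2h_j$ misses all these cells.

By (6.13), and since $e=0$ on $\partial\Omega$, we have $|e|\le\eta$ on the boundary of $\Omega\cap B(y,\rho)$. Now (E1) gives $|e|\le C\eta$ in this set, and in particular on $I$. Since $v$ agrees on $I$ with an element of $\mathbb P_p$, we conclude that $\mathcal E(u,I)\le C\eta$. $\square$
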